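# Estimating the error of any equivariant dimension reduction method from its own sample, for normal predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The accuracy of an estimated reduction is described by its principal angles with the central subspace, which are usually available only in simulations. We show that, for a large number $p$ of normal predictors and a fixed, known structural dimension, these angles can be estimated from the sample that produced the reduction. The link is unknown, and the method need not be known or rerun. When the sample size $n$ is proportional to $p$ and the predictors are standard normal, one matrix computed from the data gives consistent estimates for every permutation equivariant method, at all but $o(p)$ sample sizes. This requires finite mutual information and a nondegeneracy condition met by all single-index models; for rotation equivariant methods, finite Fisher information suffices. The matrix takes exponential time to compute. At the same sample sizes its column space is asymptotically as accurate as any method in the class, including those that know the link. When $p\to\infty$, $p/n\to0$ and the Fisher information is finite, a second statistic estimates the angles of every affine equivariant method of bounded output dimension with vanishing relative error, with unknown covariance and no exceptional sample sizes. Equivariance, nondegeneracy and the growth of $p$ cannot simply be dropped.

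*Some key words:* Adaptive estimation; Central subspace; Equivariance; Loss estimation; Multi-index model; Principal angle.

## 1. INTRODUCTION

Let $Y$ be a real response and $X\in\mathbb R^p$ a vector of predictors. Sufficient dimension reduction seeks a matrix $B\in\mathbb R^{p\times d}$, with as few columns as possible, such that

$$Y\perp\!\!\!\perp X\mid B^{\mathsf T}X. \tag{1}$$

The span of $B$ is the central subspace (Cook, 1998). Its estimators include sliced inverse regression (Li, 1991), minimum average variance estimation (Xia et al., 2002), directional regression (Li & Wang, 2007), sparse estimators (Chen et al., 2010) and semiparametrically efficient estimators (Ma & Zhu, 2013). On one dataset they can give very different answers.

Chen et al. (2015) asked how such answers can be judged on the dataset at hand. They tested sufficiency with a conditional distance covariance, and supported their test by showing that its p-values follow the angles between the estimates and the central subspace, quantities that an analyst cannot see. Their theory treats a fixed subspace, and they left open the case of a subspace fitted to the same data. Later work includes lack-of-fit tests for the conditional mean (Zhang et al., 2020) and cross-fitted tests of dimension (Yu et al., 2026).

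Reuse of the data matters greatly when $p$ is large. If $p>n$, least squares gives a perfect summary plot even for pure noise. Sample splitting evaluates a different estimate from the one reported, and resampling requires a stable method that can be rerun. General obstacles to estimating the error of a learned rule from its training sample are studied by Gastpar et al. (2024) and Feldman et al. (2026).

The closest positive result is that of Bellec (2022). For a single-index model with normal predictors, unknown link and $n$ proportional to $p$, he estimated the correlation between the index and a convex M-estimator, using derivatives of the estimator with respect to the data; see also Sawaya et al. (2024). His formulae are fast and allow correlated predictors, but they are tied to the optimization problem being solved. In the same regime, the smallest attainable error has been calculated when the link and the distribution of the coefficients are known (Aubin et al., 2018; Barbier et al., 2019).

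In this paper we estimate the angles themselves, for normal predictors and any fixed $d$, using only the data and the reported subspace. The method must be equivariant, but it may be nonconvex, discontinuous, randomized or tuned on the same data. The principle is that an optimal estimator can serve as a reference for all others: the part of the central subspace that it misses is nearly orthogonal to anything they can extract from the sample. The main work is to construct such a reference without knowing the link, and to find out how much it misses. Theorem 1 does this for most sample sizes proportional to $p$, with standard normal predictors, and Theorem 2 does it in relative error when $1\ll p\ll n$. Both need the conditions on the link given in Section 2·3. All proofs are in the Appendix.

## 2. THEORETICAL DEVELOPMENTS

### 2·1. *Preliminaries on angles and equivariance*

The sample $D_n$ consists of $n$ independent copies of $(X,Y)$, where $X\sim N(\mu,\Sigma)$ and (1) holds with $d\ge1$ minimal and known. We scale $B$ so that $Z=B^{\mathsf T}(X-\mu)\sim N(0,I_d)$. The link, meaning the conditional law of $Y$ given $Z$, is unknown and does not change with $n$ or $p$. Except in connection with Theorem 2, we take $\mu=0$ and $\Sigma=I_p$, so that $P=BB^{\mathsf T}$ is the projection onto the central subspace. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm.

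A *method* is a measurable, possibly randomized, rule that maps $D_n$ to a subspace $\mathcal S$ of dimension at most $k$, where $k\ge d$. The principal angles $\theta_1\le\cdots\le\theta_d$ have as cosines the canonical correlations between $Z$ and the reduced predictors, padded with zeros if necessary. When $\Sigma=I_p$ and $\Pi$ is the projection onto $\mathcal S$,

$$\cos^2\theta_j=\lambda_j(\Pi P\Pi),$$

where $\lambda_j$ denotes the $j$th largest eigenvalue. These are the realized angles, so they are random. A *diagnostic* is a possibly randomized function of $(D_n,\mathcal S)$ that estimates them.

A method is equivariant under a group $\mathcal G$ of orthogonal matrices if replacing every $X_i$ by $OX_i$, with $O\in\mathcal G$, changes the law of its output to that of $O\mathcal S$. Affine equivariance is defined analogously. We take $\mathcal G$ to be either the permutation matrices or the whole orthogonal group, and speak of permutation or rotation equivariance. The former says only that the order in which the predictors are listed is irrelevant. A method is allowed to depend on the true link and on the orbit $\mathcal GB$.

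### 2·2. *Diagnostic statistics*

Let $f_1,f_2,\ldots$ list the real trigonometric polynomials in $(y,u)\in\mathbb R^{1+d}$ with rational coefficients and frequencies. Let $g_1=0,g_2,\ldots$ list the $\mathbb R^d$-valued maps with such components, and write $\nabla g$ for the matrix whose columns are the $u$-gradients of the components. Let $\mathcal H_l$ contain those of $g_1,\ldots,g_l$ that, together with their first and second derivatives in $u$, are bounded in norm by $l$.

For $A\in\mathbb R^{p\times d}$ define

$$V=V(A,g)=E\{Xg(Y,A^{\mathsf T}X)^{\mathsf T}-A\nabla g(Y,A^{\mathsf T}X)\}. \tag{2}$$

Since $(I-P)X$ is normal and independent of $(Y,Z)$, Stein's identity gives $V=PV$. Blanchard et al. (2006) used vectors of this kind in non-Gaussian component analysis. Expanding the squares shows that

$$T(A,g)\equiv d+\|A^{\mathsf T}A\|^2-4\langle A,V\rangle+2\|V\|^2=\|AA^{\mathsf T}-P\|^2+2\|V-PA\|^2. \tag{3}$$

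Thus $T(A,g)$ is an estimable upper bound on the error of $AA^{\mathsf T}$, whatever the link.

Our first statistic is for $\alpha_0p\le n\le\alpha_1p$, where $0<\alpha_0<\alpha_1<\infty$. It uses a finite set $\mathcal B$ of $p\times d$ matrices with orthonormal columns such that

$$\log|\mathcal B|=O(p/\log^3p),\qquad \sup_B\min_{B_0\in\mathcal B,\,O\in\mathcal G}\|OB-B_0\|\le 2d^{1/2}/\log p. \tag{4}$$

For the orthogonal group one matrix suffices; for permutations, $\mathcal B$ is constructed in the Appendix. Let $l_0=l_0(d,\alpha_0)$ be the constant in Lemma 2. For each integer level $l_0\le l\le l_0+\log\log p$, proceed as follows.

*Step* 1. Split $D_n$ into the first $n_l=n-2\lceil n/l\rceil$ observations and two blocks of size $\lceil n/l\rceil$.

*Step* 2. For each $B_0\in\mathcal B$ and $f\in\{f_1,\ldots,f_p\}$, form the distribution on $\mathcal GB_0$ whose density at $b$, relative to the uniform law, is proportional to

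$$\exp\Big\{\sum_{i\le n_l}f(Y_i,b^{\mathsf T}X_i)\Big\}. \tag{5}$$

Generate $\lceil\exp(n/l^{10})\rceil$ independent candidates $A$, each the average of $l$ independent draws from (5).

*Step* 3. For each candidate $A$ and each $g\in\mathcal H_l$, let $\hat V_1$ and $\hat V_2$ be the sample versions of (2) on the two blocks, and put

$$\hat T_l(A,g)=d+\|A^{\mathsf T}A\|^2-4\langle A,\hat V_1\rangle+2\langle\hat V_1,\hat V_2\rangle .$$

Let $\tilde A$ be the candidate minimizing $\hat T_l(A,g)+1/l$ over all $(l,A,g)$. To ensure equivariance, we multiply the predictors beforehand by a uniform element of $\mathcal G$ and undo this at the end. The diagnostic is

$$\hat M=\tilde A\tilde A^{\mathsf T},\qquad \cos^2\hat\theta_j=\lambda_j(\Pi\hat M\Pi). \tag{6}$$

The matrix $\hat M$ is in general not a projection. Its eigenvalues lie in $[0,1]$ and record how well each direction has been learned.

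Our second statistic is for $p=o(n)$, with $\mu$ and $\Sigma$ unknown. Put $n_0=\lceil(np)^{1/2}\rceil$ and $l=\lfloor\min\{(n/p)^{1/20},p^{1/4}\}\rfloor$. Standardize the predictors by the mean and covariance of the first $n_0$ observations and apply a uniform random orthogonal matrix. Over $g\in\mathcal H_l$ and all vectors $U$ of $d$ orthonormal combinations of the resulting predictors, maximize the average over these $n_0$ observations of

$$2g(Y,U)^{\mathsf T}U-2\operatorname{tr}\nabla g(Y,U)-\|g(Y,U)\|^2. \tag{7}$$

This is a form of score matching (Hyvärinen, 2005). Write the maximizer as $g$ and $U=A^{\mathsf T}X+a$.

On the remaining observations, let $\hat\Sigma$ be the sample covariance of $X$, let $\hat\beta\in\mathbb R^{p\times d}$ be the least squares slope of $g(Y,U)$ on $X$, and let $\overline{\nabla g}$ be the average of $\nabla g(Y,U)$. Set

$$\hat V=\hat\beta-A\overline{\nabla g},\qquad \hat J=(\hat V^{\mathsf T}\hat\Sigma\hat V)^{1/2},\qquad \tilde B=\hat V\hat J^{-1}.$$

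Let $\hat\Delta(\mathcal S)$ be the residual covariance matrix from the least squares regression of $\tilde B^{\mathsf T}X$ on the predictors reduced by $\mathcal S$, again on the remaining observations. The diagnostic is

$$\hat L(\mathcal S)=\hat\Delta(\mathcal S)+(p/n)\hat J^{-1}. \tag{8}$$

### 2·3. *Asymptotic results*

Let $\nu$ and $\gamma$ denote the laws of $Y$ and $Z$. We use the following conditions, in different combinations.

*Condition* 1. The pair $(Y,Z)$ has a density $q(y,z)$ with respect to $\nu\otimes\gamma$, and the mutual information $I_0=E\log q(Y,Z)$ is finite.

*Condition* 2. If $h,v\in\mathbb R^d$ and $E\{h^{\mathsf T}(Z-itv)\exp(itv^{\mathsf T}Z)\mid Y\}=0$ almost surely for every real $t$, then $h^{\mathsf T}v=0$.

*Condition* 3. The density $q$ exists and is locally Lipschitz in $z$, and the score $s=\nabla_z\log q(Y,Z)$ has a finite second moment $J=E(ss^{\mathsf T})$.

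Condition 1 involves no smoothness and holds whenever $Y$ takes finitely many values. Taking $t=0$ shows that Condition 2 holds if $\operatorname{cov}\{E(Z\mid Y)\}$ is nonsingular, which is the coverage condition of sliced inverse regression. It also holds whenever $d=1$. Otherwise $\psi(t)=E\{\phi(Y)e^{itZ}\}$ would satisfy $\psi'(t)=-t\psi(t)$ for every bounded $\phi$, and $Y$ would be independent of $Z$. Condition 3 implies Condition 1 by the Gaussian logarithmic Sobolev inequality. It also implies $E(s\mid X)=0$ and, since $d$ is minimal, that $J$ is nonsingular.

For a diagnostic and a class of methods, define

$$\mathcal R_p=\sup_B\ \frac1p\sum_{\alpha_0p\le n\le\alpha_1p}\ \sup_{\text{methods}}\ E_B\Big(\max_{j\le d}|\hat\theta_j-\theta_j|\Big). \tag{9}$$

THEOREM 1. *Let $X\sim N(0,I_p)$, $p\to\infty$ and $k=o(p)$. The diagnostic (6), constructed with the corresponding group, has $\mathcal R_p\to0$*

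*(i) over all permutation equivariant methods, if Conditions 1 and 2 hold;*

*(ii) over all rotation equivariant methods, if Condition 3 holds.*

*The same is true with $\|\Pi(\hat M-P)\Pi\|$ in place of $\max_j|\hat\theta_j-\theta_j|$.*

By Markov's inequality, the expected error is at most $\mathcal R_p^{1/2}$ at all but $p\mathcal R_p^{1/2}=o(p)$ sample sizes in the range. The exceptions may depend on the link and on $\mathcal GB$, but not on the method. The theorem allows $p>n$. In this regime the central subspace cannot in general be estimated consistently, yet its distance from the output of any such method can.

COROLLARY 1. *In either case of Theorem 1, let $\tilde\theta_j$ be the principal angles between the column space of $\hat M$ and the central subspace. Then (9) tends to zero with $(\tilde\theta_j-\theta_j)_+$ in place of $|\hat\theta_j-\theta_j|$.*

The competitors here may know the link and, in case (i), all rows of $B$ up to their order. At most sample sizes this knowledge is therefore asymptotically of no use for reducing any principal angle.

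The proof of Theorem 1 has three parts. Equivariance lets us treat $B$ as uniform on its orbit. After a weak auxiliary observation, no direction has appreciable posterior variance, so $\Pi B$ is close to $\Pi m$ for every method, where $m$ is the posterior mean. Next, although $m$ depends on the unknown link, some candidate from Step 2 is close to it. Finally, the bound (3) is nearly tight at $m$, so Step 3 can recognize a good candidate. In case (ii) tightness is delicate, because some directions may have no detectable effect until others are learned (Troiani et al., 2024). We show that any direction learned from the sample must be one that fresh observations can verify.

When $p=o(n)$, good methods have small angles, and comparing them requires small relative error.

THEOREM 2. *Let $X\sim N(\mu,\Sigma)$, with $\mu$ and the nonsingular $\Sigma$ unknown. Suppose that Condition 3 holds, $k$ is fixed, $p\to\infty$ and $p/n\to0$. Then, uniformly over $\mu$, $\Sigma$, $B$ and all affine equivariant methods,*

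$$\frac{\lambda_{d+1-j}\{\hat L(\mathcal S)\}}{\sin^2\theta_j}\to1\qquad(j=1,\ldots,d)$$

*in probability.*

There is no further restriction on the relative growth of $n$ and $p$, and the method need not be consistent. The squared error of a method is its squared distance from $\tilde B$ plus a floor $(p/n)J^{-1}$, which $\tilde B$ attains. The construction of $\tilde B$ follows the adaptive estimators of Stone (1975) and Bickel (1982). The decomposition resembles the variance identity of Hausman (1978), but it holds for the realized error and needs no asymptotic normality of the method.

The next result explains three of the restrictions. It applies even to diagnostics that know the link.

PROPOSITION 1. *Let $X\sim N(0,I_p)$.*

*(i) Under Condition 1, no diagnostic has $\mathcal R_p\to0$ over the class of all methods.*

*(ii) There is a link satisfying Condition 3 for which, when $\alpha_1$ is small enough, no diagnostic has $\mathcal R_p\to0$ over all permutation equivariant methods.*

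*(iii) Let $p>d$ be fixed and let Condition 3 hold. If a method has $d$-dimensional output and $\theta_d=O_P(n^{-1/2})$ for every $B$, then no diagnostic satisfies $\hat\theta_d/\theta_d\to1$ in probability for every $B$.*

## 3. PRACTICAL GUIDELINES

### 3·1. *Comparing fits*

In the setting of Theorem 2, $\tilde B$ and $\hat J$ are computed once, and each reported subspace then costs one least squares regression. The trace of (8) estimates $\sum_j\sin^2\theta_j$. Its second term is common to all methods, so they can be ranked by $\operatorname{tr}\hat\Delta(\mathcal S)$. The ratio of the traces of the two terms compares the error that a better method could remove with the error that requires more data. A subspace selected by this ranking is itself equivariant jointly with $\tilde B$, and the proof of Theorem 2 covers it.

A test of sufficiency applied to the fitted subspace cannot play the same role. The proof of Proposition 1(i) gives a rotation equivariant method whose expected largest angle stays away from zero when $n=O(p)$. On average over $B$, every test rejects its output exactly as often as it rejects the true central subspace.

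### 3·2. *Computation*

The statistic (6) takes exponential time and is intended to establish what the data determine. A fast version of equal generality seems unlikely. By Corollary 1, $\hat M$ attains the statistical optimum, which for some links is believed to be beyond polynomial time (Barbier et al., 2019; Damian et al., 2024). In (8), only the pilot step is nonconvex. It can be replaced by any affine equivariant pilot that uses the first $n_0$ observations, has $g\in\mathcal H_l$ and satisfies the consistency property (A6). No rate of convergence is needed.

## 4. DISCUSSION

Under the conditions of Theorems 1 and 2, the angles used to compare methods in simulations can be estimated from the dataset being analysed. High dimension helps: by Proposition 1(iii), the relative accuracy of Theorem 2 is unattainable for root-$n$ methods when $p$ is fixed.

The results are asymptotic for each fixed link. They give no rates, and we have not studied finite-sample performance. Normality is assumed throughout, so we do not address failure of the linearity condition, and Theorem 1 requires standardized predictors. The exceptional sample sizes in its proof arise only at jumps of the limiting optimal error as a function of $n/p$. We do not know whether they can be removed.

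## APPENDIX

### A·1. *Reduction to a random $B$*

We first construct $\mathcal B$ for permutations. Round the entries of $p^{1/2}(\log p)B$ towards zero. The squared lengths of the resulting integer rows sum to at most $dp\log^2p$, so at most $dp/\log^4p$ rows are longer than $\log^3p$. Each of these has $p^{O(1)}$ possible values. The other rows take at most $(2\log^3p+1)^d$ values, each with multiplicity at most $p$. Hence $\exp\{O(p/\log^3p)\}$ multisets of rows can occur, and choosing one $B$ for each gives (4).

In Sections A·1–A·4, $p\to\infty$ and $\alpha_0\le n/p\le\alpha_1$. By equivariance, the law of $\|\Pi(\hat M-P)\Pi\|$ is constant on each orbit. We therefore give $B$ the uniform law $\pi_0$ on its orbit. The preliminary random element of $\mathcal G$ then has no effect on the law of $\|\hat M-P\|$, and we omit it when bounding that quantity.

Put $\tau=(kp)^{1/2}$, so that $k=o(\tau)$ and $\tau=o(p)$. For the analysis only, let $G=t^{1/2}B+W$, where $t$ is uniform on $[0,\tau]$, $W$ is a standard normal matrix, and both are independent of everything else. Define

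$$\mathcal F_n=\sigma(D_n,t,G),\quad m_n=E(B\mid\mathcal F_n),\quad \Omega_n=m_n^{\mathsf T}m_n,\quad K_n=\operatorname{cov}(\operatorname{vec}B\mid\mathcal F_n).$$

Weak side information is a standard device for concentrating a posterior (Montanari, 2008; Barbier et al., 2019). The first bound below is the stochastic localization estimate; see El Alaoui & Montanari (2022).

LEMMA 1. *For every $n$, $E\|K_n\|^2\le d/\tau$. If a projection $\Pi$ of rank at most $k$ is conditionally independent of $B$ given $\mathcal F_n$, then*

$$E\|\Pi(B-m_n)\|^2\le d(k/\tau)^{1/2}. \tag{A1}$$

*Moreover, $B^{\mathsf T}m_n-\Omega_n$ and $E(P\mid\mathcal F_n)-m_nm_n^{\mathsf T}$ tend to zero in mean square.*

*Proof.* Given $D_n$, observing $G$ at a fixed $t$ is equivalent to observing $rB+W_r$ for $r\le t$, where $W_r$ is a Brownian motion. The posterior mean and covariance satisfy the filtering equation ${\rm d}\operatorname{vec}m(r)=K(r)\,{\rm d}\tilde W_r$, with $\tilde W$ a Brownian motion. Hence $\int_0^\tau E\|K(r)\|^2{\rm d}r\le E\|m(\tau)\|^2\le d$.

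The left side of (A1) equals $E\langle I_d\otimes\Pi,K_n\rangle\le(kd)^{1/2}E\|K_n\|$, which proves (A1). Applying it to the projection onto the span of $m_n$ gives the first limit. The matrix in the second limit is the sum of the $d$ diagonal blocks of $K_n$. □

### A·2. *The candidates and their scores*

LEMMA 2. *There is $l_0=l_0(d,\alpha_0)\ge4$ such that, with probability tending to one, every level $l$, every candidate $A$ at that level and every $g\in\mathcal H_l$ satisfy*

$$\|\hat M-P\|^2\le T(A,g)+2/l.$$

*Proof.* Fix $l$ and condition on $B$, the first $n_l$ observations and the candidates at level $l$. Every candidate has $\|A\|_{\rm op}\le1$. For $\|H\|=1$, the inner product of $H$ with the matrix inside (2) is at most $l(\|H^{\mathsf T}X\|+1)$ in absolute value. It is therefore sub-Gaussian with scale $Cl$, and $\|V\|\le2l$.

Put $x=3n/l^{10}$. Since each block has at least $n/l$ observations,

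$$\operatorname{pr}\{|\langle H,\hat V_j-V\rangle|>Cl^{-7/2}\}\le2e^{-x}. \tag{A2}$$

The sub-Gaussian bound over a $1/2$-net of the unit sphere, of size $5^{pd}$, likewise gives

$$\|\hat V_2\|\le2l+Cl\{l(pd+x)/n\}^{1/2}\le C'l^{3/2}$$

outside an event of probability $2e^{-x}$. All constants depend only on $d$ and $\alpha_0$. Now

$$\langle\hat V_1,\hat V_2\rangle-\|V\|^2=\langle\hat V_1-V,\hat V_2\rangle+\langle V,\hat V_2-V\rangle .$$

Apply (A2) to both terms, conditioning on $\hat V_2$ for the first, and to $\langle A,\hat V_1-V\rangle$. This gives $|\hat T_l-T|\le C''l^{-2}$ outside an event of probability $8e^{-x}$. Take $l_0\ge C''$.

By (4), for large $p$ each level has at most $\exp(2n/l^{10})$ pairs $(A,g)$. A union bound over pairs and levels shows that $|\hat T_l-T|\le1/l$ throughout, with probability tending to one. On that event, (3) shows that $\|\hat M-P\|^2$ is at most the minimum of $\hat T_l+1/l$, and the result follows. □

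The next lemma uses the principle that about $e^{\kappa}$ draws from one distribution suffice to imitate another at relative entropy $\kappa$ from it (Chatterjee & Diaconis, 2018).

LEMMA 3. *Under Condition 1, for each fixed $l\ge l_0$, with probability tending to one some candidate at level $l$ satisfies $\|A-m_{n_l}\|\le2(d/l)^{1/2}$.*

*Proof.* Let

$$\delta(f)=I_0-Ef(Y,Z)+\log\int e^f{\rm d}(\nu\otimes\gamma).$$

By the Donsker–Varadhan formula, $\delta\ge0$ and its infimum over bounded continuous functions is zero. Such functions are bounded pointwise limits of the $f_j$, so $\inf_j\delta(f_j)=0$. Fix $f=f_j$, which is used in Step 2 once $p\ge j$.

Let $\pi$ be the law of $B$ given $\mathcal F_{n_l}$. Let $\pi_f$ be the distribution (5) on the true orbit, with normalizing constant $N_f$, and put $\kappa=\operatorname{KL}(\pi\,\|\,\pi_f)$. The density of $D_{n_l}$ with respect to $\{\nu\otimes N(0,I_p)\}^{n_l}$ is $N_q=\int\prod_{i\le n_l}q(Y_i,b^{\mathsf T}X_i)\,\pi_0({\rm d}b)$. The mutual information between $B$ and $D_{n_l}$ is $n_lI_0-E\log N_q$, and $(t,G)$ adds at most $\tau d/2$. Therefore

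$$E\kappa\le\tau d/2+n_l\{I_0-Ef(Y,Z)\}+E\log(N_f/N_q)\le\tau d/2+n\delta(f),$$

where the last step uses Jensen's inequality and $E(N_f/N_q)\le\{\int e^f{\rm d}(\nu\otimes\gamma)\}^{n_l}$.

By Markov's inequality, an average of $l$ draws from $\pi$ is within $(2d/l)^{1/2}$ of $m_{n_l}$ with probability at least $1/2$. By the data processing inequality, the corresponding probability for $\pi_f$ is at least $e^{-2l\kappa}/4$.

Choose $B_*$ in the true orbit and $B_0\in\mathcal B$ with $\|B_*-B_0\|\le2d^{1/2}/\log p$. The distributions (5) on the two orbits are images of distributions on $\mathcal G$ under $O\mapsto OB_*$ and $O\mapsto OB_0$. With $\mathcal X$ the $n\times p$ design matrix, their exponents differ, uniformly in $O$, by at most

$$\eta=\operatorname{Lip}(f)\,n^{1/2}\|\mathcal X\|_{\rm op}\|B_*-B_0\|=o_P(p).$$

Their densities on $\mathcal G$ thus agree within a factor $e^{2\eta}$. For large $p$, each candidate generated from $(B_0,f)$ therefore has the required property with conditional probability at least $e^{-2l(\kappa+\eta)}/4$.

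By Markov's inequality, $2l(\kappa+\eta)\le n/(2l^{10})$ outside an event of probability at most $8l^{11}\delta(f)+o(1)$. When this bound holds, one of the $\lceil\exp(n/l^{10})\rceil$ candidates succeeds with probability tending to one. Since $\delta(f)$ can be arbitrarily small, the lemma follows. □

### A·3. *Tightness of the bound*

LEMMA 4. *Let $B$ be uniform on the matrices with orthonormal columns, let $p>d$ and let Condition 3 hold. Suppose that a unit vector $u$ and a smooth map $h:\mathbb R^d\to\mathbb R^d$ are determined by $\mathcal F_n$ and independent randomization, with $h$ and $\nabla h$ uniformly bounded. Put $w=B^{\mathsf T}u$ and $\Gamma=\sum_iX_is_i^{\mathsf T}+t^{1/2}G$. Then, with $h$ evaluated at $w$,*

$$(p-1)E(w^{\mathsf T}h)=E\operatorname{tr}\{(I-ww^{\mathsf T})\nabla h\}+E(u^{\mathsf T}\Gamma h-h^{\mathsf T}B^{\mathsf T}\Gamma w).$$

*This holds for every $n$, and also with $t=0$.*

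*Proof.* The posterior density of $B$ with respect to $\pi_0$ is proportional to

$$\ell(B)=\exp(t^{1/2}\langle G,B\rangle)\prod_iq(Y_i,B^{\mathsf T}X_i).$$

This function is Lipschitz, with gradient $\ell\Gamma$ at almost every $B$. Here we use that $B^{\mathsf T}X_i$ has a density under $\pi_0$, and that $\nabla q=0$ wherever $q$ vanishes and is differentiable.

Let $e_j$ be the $j$th coordinate vector and $b_j=B^{\mathsf T}e_j$. Let $\partial_j$ denote differentiation along the rotation generated by $ue_j^{\mathsf T}-e_ju^{\mathsf T}$. Then

$$\partial_jb_j=u_jb_j-w,\qquad\partial_jw=b_j-u_jw,\qquad\partial_j\ell=\ell\,(u^{\mathsf T}\Gamma b_j-e_j^{\mathsf T}\Gamma w).$$

Invariance of $\pi_0$ gives $\int\partial_j\{b_j^{\mathsf T}h(w)\ell\}\,{\rm d}\pi_0=0$. Sum over $j$, using $\sum_jb_jb_j^{\mathsf T}=I_d$ and $\sum_ju_jb_j=w$, then normalize and average over the data. □

For $0\preceq\Omega\preceq I_d$, let $U_\Omega=\Omega Z+(\Omega-\Omega^2)^{1/2}\xi$, where $\xi\sim N(0,I_d)$ is independent of $(Y,Z)$, and put

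$$\mu_g(\Omega)=E\{Zg(Y,U_\Omega)^{\mathsf T}-\Omega\nabla g(Y,U_\Omega)\}.$$

The law of $(Y,Z,A^{\mathsf T}X)$ depends on $(A,B)$ only through $(B^{\mathsf T}A,A^{\mathsf T}A)$. For fixed $g$, the gap $\|V-PA\|=\|B^{\mathsf T}V-B^{\mathsf T}A\|$ is a continuous function of this pair, the same for all $p$. It equals $\|\mu_g(\Omega)-\Omega\|$ when both members of the pair are $\Omega$.

Call $\Omega$ *verifiable* if $\inf_j\|\mu_{g_j}(\Omega)-\Omega\|=0$. The columns of $\mu_g$ can be chosen separately, and the closure of their possible values is a linear space. Hence $\Omega$ is verifiable provided that $\Omega h=0$ for every $h\in\mathbb R^d$ satisfying

$$h^{\mathsf T}E\{Zf_j(Y,U_\Omega)-\Omega\nabla f_j(Y,U_\Omega)\}=0\qquad(j=1,2,\ldots). \tag{A3}$$

LEMMA 5. *(i) Under Condition 2, every $\Omega$ is verifiable.*

*(ii) Let $\mathcal G$ be the orthogonal group and let Condition 3 hold. If, along a sequence of $(n,p)$, $\Omega_n-\Omega_{n-1}\to0$ in probability and $\Omega_n\to\Omega_\infty$ in distribution, then $\Omega_\infty$ is almost surely verifiable.*

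*Proof.* (i) By linearity and continuity, (A3) holds for $f(y,u)=\exp(iry+ith^{\mathsf T}u)$, for all real $r$ and $t$. Integrating out $\xi$ gives the hypothesis of Condition 2 with $v=\Omega h$. Hence $h^{\mathsf T}\Omega h=0$.

(ii) Gaussian integration by parts turns the left side of (A3) into $E\{h^{\mathsf T}s\,f_j(Y,U_\Omega)\}$. Thus (A3) implies $\rho(\Omega,h)=0$, where

$$\rho(\Omega,h)=E|E(h^{\mathsf T}s\mid Y,U_\Omega)|=E\int\big|E_{\xi'}h^{\mathsf T}\nabla q\{y,U_\Omega+(I-\Omega)^{1/2}\xi'\}\big|\,\nu({\rm d}y).$$

Here $\xi'\sim N(0,I_d)$, and we used $Z\mid U_\Omega\sim N(U_\Omega,I-\Omega)$. Approximating $\nabla q$ in $L^1(\nu\otimes\gamma)$ by trigonometric polynomials shows that $\rho$ is a locally uniform limit of continuous functions, so it is continuous.

Let $h(\cdot)$ be a continuous map from $\{\Omega:0\preceq\Omega\preceq I_d\}$ to the unit ball. Apply Lemma 4 with the constant map $h_n=h(\Omega_n)$ and with $u$ the direction of $m_nh_n$, chosen arbitrarily if this vector is zero. The terms containing $G$ are $O\{\tau+(\tau p)^{1/2}\}=o(p)$. Also $E\|\sum_iZ_is_i^{\mathsf T}\|=o(n)$, since $E(Zs^{\mathsf T})=0$. Put $\hat s_i=E(s_i\mid\mathcal F_n)$. The Cauchy–Schwarz inequality, exchangeability and $E\|\mathcal X\|_{\rm op}^2=O(p)$ give

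$$E\|m_nh_n\|=\frac1{p-1}E\sum_i(u^{\mathsf T}X_i)(\hat s_i^{\mathsf T}h_n)+o(1)\le C\{E(\hat s_n^{\mathsf T}h_n)^2\}^{1/2}+o(1). \tag{A4}$$

To evaluate the right side, write $m=m_{n-1}$ and $\Omega=\Omega_{n-1}$. We claim that, for $F\in L^1(\nu\otimes\gamma)$,

$$E\int\big|E\{F(y,B^{\mathsf T}X_n)\mid\mathcal F_{n-1},X_n\}-E_{\xi'}F\{y,m^{\mathsf T}X_n+(I-\Omega)^{1/2}\xi'\}\big|\,\nu({\rm d}y)\to0. \tag{A5}$$

The argument is that of Diaconis & Freedman (1984). Both terms define $L^1$ contractions of $F$, so it suffices to treat $F=\exp(iry+i\lambda^{\mathsf T}z)$. Put $\zeta=(B-m)\lambda$ and $\sigma^2=\lambda^{\mathsf T}(I-\Omega)\lambda$, and let $\zeta'$ be an independent copy of $\zeta$ given $\mathcal F_{n-1}$. The mean squared modulus of the difference in (A5) is

$$E\big\{e^{-\|\zeta-\zeta'\|^2/2}-2e^{-(\sigma^2+\|\zeta\|^2)/2}+e^{-\sigma^2}\big\}.$$

By Lemma 1, $E(\zeta^{\mathsf T}\zeta')^2\le\|\lambda\|^4d/\tau$ and $\|\zeta\|^2-\sigma^2=-2\lambda^{\mathsf T}m^{\mathsf T}\zeta\to0$ in probability. This proves (A5).

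Since $\Omega_n-\Omega_{n-1}\to0$, we may replace $h_n$ by $h(\Omega_{n-1})$ in $E|\hat s_n^{\mathsf T}h_n|$ at a cost $o(1)$. Bayes' formula and (A5) then give

$$E|\hat s_n^{\mathsf T}h_n|=E\int\big|h(\Omega_{n-1})^{\mathsf T}E\{\nabla q(y,B^{\mathsf T}X_n)\mid\mathcal F_{n-1},X_n\}\big|\,\nu({\rm d}y)+o(1)\to E\rho\{\Omega_\infty,h(\Omega_\infty)\}.$$

The variables $\|\hat s_n\|^2$ are uniformly integrable, because the law of $s$ is fixed. Hence $E(\hat s_n^{\mathsf T}h_n)^2\le R\,E|\hat s_n^{\mathsf T}h_n|+\epsilon(R)$, where $\epsilon(R)\to0$ as $R\to\infty$ and does not depend on $h(\cdot)$. Passing to the limit in (A4),

$$\{E\|\Omega_\infty^{1/2}h(\Omega_\infty)\|\}^2\le C^2\big[R\,E\rho\{\Omega_\infty,h(\Omega_\infty)\}+\epsilon(R)\big].$$

By approximation almost everywhere, this extends to Borel maps into the unit ball. Take $h(\Omega)$ to be the projection of a coordinate vector $e$ onto the linear space $\{h:\rho(\Omega,h)=0\}$. This map is Borel, being the limit as $r\to\infty$ of the unique minimizer of $\|h-e\|^2+r\rho(\Omega,h)$. Letting $R\to\infty$ and varying $e$ shows that, almost surely, $\Omega_\infty h=0$ whenever $\rho(\Omega_\infty,h)=0$. □

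### A·4. *Proofs of Theorem 1 and Corollary 1*

For every method,

$$\|\Pi(\hat M-P)\Pi\|\le2\|\Pi(B-m_n)\|+\|\hat M-m_nm_n^{\mathsf T}\|.$$

The first term is controlled uniformly by (A1), and the second does not involve the method. The statement about angles follows from the matrix statement by Weyl's inequality and uniform continuity of $\arccos(x^{1/2})$. It therefore suffices to show that, for any sequence of orbits, the average over $n$ of $E\|\hat M-m_nm_n^{\mathsf T}\|^2$ tends to zero.

Since $m_n$ is a martingale in $n$, the function $\Phi_p(\alpha)=E\|m_{\lfloor\alpha p\rfloor}\|^2$ is nondecreasing with values in $[0,d]$. By Helly's theorem, every subsequence of values of $p$ has a further subsequence along which $\Phi_p$ converges pointwise to a monotone $\Phi$. This limit has countably many discontinuities. By bounded convergence, we need only treat $n=\lfloor\alpha p\rfloor$ for a continuity point $\alpha\in(\alpha_0,\alpha_1)$. For such $\alpha$, orthogonality of martingale increments gives

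$$\lim_{l\to\infty}\limsup_{p\to\infty}E\|m_n-m_{n_l}\|^2=0,$$

and in particular $E\|m_n-m_{n-1}\|^2\to0$. Take any further subsequence along which $\Omega_n$ converges in distribution to some $\Omega_\infty$. By Lemma 5, $\Omega_\infty$ is almost surely verifiable in both cases of the theorem.

Given $\epsilon>0$, dominated convergence provides a finite set $\mathcal H\subset\{g_1,g_2,\ldots\}$, containing $0$, with

$$E\min_{g\in\mathcal H}\|\mu_g(\Omega_\infty)-\Omega_\infty\|^2<\epsilon.$$

For large $l$ we have $\mathcal H\subset\mathcal H_l$. Let $A$ be the candidate at level $l$ nearest to $m_{n_l}$. As $p\to\infty$ and then $l\to\infty$, Lemma 3 gives $A-m_n\to0$ in probability. By Lemma 1, $B^{\mathsf T}A-\Omega_n$ and $A^{\mathsf T}A-\Omega_n$ then tend to zero as well. Lemma 2, identity (3) and continuity of the gap now yield

$$\limsup_{p\to\infty}\big(E\|\hat M-P\|^2-E\|m_nm_n^{\mathsf T}-P\|^2\big)\le2\epsilon .$$

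Put $\bar P=E(P\mid\mathcal F_n)$. Since $\hat M$ is conditionally independent of $B$ given $\mathcal F_n$, the difference in parentheses equals $E\|\hat M-\bar P\|^2-E\|m_nm_n^{\mathsf T}-\bar P\|^2$. The last term vanishes by Lemma 1. As $\epsilon$ is arbitrary, $E\|\hat M-m_nm_n^{\mathsf T}\|^2\to0$, which proves Theorem 1.

The same argument applies to the projection onto the column space of $\hat M$, which is equivariant jointly with $\hat M$ and satisfies (A1). Thus $\lambda_j(\hat M)$ estimates $\cos^2\tilde\theta_j$. Since $\lambda_j(\Pi\hat M\Pi)\le\lambda_j(\hat M)$ for every $\Pi$, Corollary 1 follows. □

### A·5. *Proof of Theorem 2*

It suffices to treat an arbitrary sequence of methods. By affine equivariance we may take $\mu=0$, $\Sigma=I_p$ and $B$ uniform. Put $\delta=(p/n)^{1/2}$ and $\delta_0=(p/n_0)^{1/2}$. For bounded smooth $g$ with bounded gradient and $U=A^{\mathsf T}X+a$, Gaussian integration by parts at fixed $B$ gives

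$$\beta\equiv E(Xg^{\mathsf T})=B\,E(sg^{\mathsf T})+A\,E(\nabla g).$$

*The pilot.* If $U=A_0^{\mathsf T}X$ and $A_0^{\mathsf T}A_0=I_d$, this identity shows that (7) has mean

$$\operatorname{tr}J-\operatorname{tr}\{J(I-B^{\mathsf T}A_0A_0^{\mathsf T}B)\}-E\|g-A_0^{\mathsf T}Bs\|^2.$$

Its supremum over $A_0$ and $g\in\mathcal H_l$ tends to $\operatorname{tr}J$, because $l\to\infty$ and trigonometric polynomials are dense in $L^2$.

Expression (7) and its gradient in $U$ are bounded by $Cl^2(1+\|U\|)$. Its pilot average is therefore Lipschitz in $A_0$ with constant $O_P(l^2)$. A sub-Gaussian bound on a $\delta_0$-net of size $(C/\delta_0)^{pd}$ bounds the deviation from the mean, uniformly in $(A_0,g)$, by

$$O_P\{l^2\delta_0\log^{1/2}(1/\delta_0)\}=o_P(1).$$

Standardization changes $U$ by $O_P(\delta_0)$ in sample and population root mean square, and so changes the criterion by $O_P(l^2\delta_0)$. As $J$ is nonsingular, the maximizer satisfies

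$$A=BO^{\mathsf T}+o_P(1),\qquad E\|g(Y,U)-Os\|^2=o_P(1) \tag{A6}$$

for some orthogonal $d\times d$ matrix $O$. Here and in the next step, expectations are conditional on $B$ and the pilot.

*An expansion.* Let $\Lambda=(I-P)\sum_{i\le n}X_is_i^{\mathsf T}$. Given the $s_i$, and in a basis of the range of $I-P$, it has $p-d$ independent $N(0,\sum_is_is_i^{\mathsf T})$ rows. Hence $\Lambda^{\mathsf T}\Lambda/(np)\to J$ in probability and, unconditionally, $E\|\Lambda\|^2\le np\operatorname{tr}J$. The pilot observations contribute $o_P\{(np)^{1/2}\}$ to $\Lambda$.

Let $\varepsilon=g-Eg-\beta^{\mathsf T}X$. Since $E(s\mid X)=0$, the vector $\varepsilon-Os$ is the residual of $g-Os$ on affine functions of $X$. It is thus uncorrelated with $X$, and $E\|\varepsilon-Os\|^2=o_P(1)$. It depends on $(I-P)X$ only through at most $d$ coordinates, which are independent of $s$. As $\|g\|\le l$ and $\|\beta\|\le l$,

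$$E\{\|(I-P)X\|^2\|\varepsilon-Os\|^2\}\le pE\|\varepsilon-Os\|^2+O(l^2)=o_P(p),$$

and $E(\|PX\|^2\|\varepsilon\|^2)=O(l^2)=o(p)$. Therefore the average of $X_i\varepsilon_i^{\mathsf T}$ over $i>n_0$ is $n^{-1}\Lambda O^{\mathsf T}+o_P(\delta)$.

Centring the predictors contributes $O_P(\delta n^{-1/2})$. Also $\|\hat\Sigma-I\|_{\rm op}=o_P(1)$ and $\overline{\nabla g}-E\nabla g=O_P(ln^{-1/2})=o_P(\delta)$. Consequently

$$\hat V=B\,E(sg^{\mathsf T})+n^{-1}\Lambda O^{\mathsf T}+o_P(\delta),\qquad E(sg^{\mathsf T})=JO^{\mathsf T}+o_P(1).$$

It follows that $\hat J=OJO^{\mathsf T}+o_P(1)$ and

$$\tilde B=(B+\Xi)\{O^{\mathsf T}+o_P(1)\},\qquad \Xi=n^{-1}\Lambda J^{-1}+o_P(\delta). \tag{A7}$$

*No method aligns with $\Xi$.* Let $u$ be any unit vector orthogonal to $\tilde B$, chosen from the data and independent randomization. Put $w=B^{\mathsf T}u=-\Xi^{\mathsf T}u$ and $x=w/\delta$. Apply Lemma 4 with $t=0$ and $h(w)=w/(\|w\|^2+\delta^2)^{1/2}$. Since $h$ is parallel to $w$, the last expectation in that lemma is $E(u^{\mathsf T}\Lambda h)$. Thus $|E(u^{\mathsf T}\Lambda h)|\le p+d/\delta$.

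The variable $\chi=u^{\mathsf T}\Lambda h/(np)^{1/2}$ therefore satisfies $|E\chi|\le\delta+d/p\to0$. It is bounded in $L^2$ and, by (A7),

$$\chi=-\frac{x^{\mathsf T}Jx}{(1+\|x\|^2)^{1/2}}+o_P(1).$$

Its positive part tends to zero in $L^1$, and hence so does its negative part. Thus $x\to0$ in probability, that is, $\Xi^{\mathsf T}u=o_P(\delta)$.

Let $\Pi'$ project onto $\mathcal S+\operatorname{span}(\tilde B)$. Apply the last conclusion to an orthonormal basis of the complement of $\operatorname{span}(\tilde B)$ in this space, which has at most $k$ members. Since $P\Lambda=0$, (A7) also gives $\tilde B^{\mathsf T}\Xi=o_P(\delta)$. Hence $\Pi'\Xi=o_P(\delta)$.

*Conclusion.* For $v\in\mathbb R^d$,

$$(I-\Pi)Bv=(I-\Pi)(B+\Xi)v-(I-\Pi')\Xi v-(\Pi'-\Pi)\Xi v.$$

The first two vectors on the right are orthogonal, and the third is $o_P(\delta\|v\|)$. Since $\Xi^{\mathsf T}\Xi=\delta^2\{J^{-1}+o_P(1)\}$, uniformly in $v\ne0$,

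$$\|(I-\Pi)Bv\|^2=\{1+o_P(1)\}\big\{\|(I-\Pi)(B+\Xi)v\|^2+\delta^2v^{\mathsf T}J^{-1}v\big\}.$$

The quadratic form on the left has eigenvalues $\sin^2\theta_j$. Distances to $\mathcal S$ in the Euclidean and $\hat\Sigma$ norms agree within a factor $1+o_P(1)$. By (A7), the form on the right thus agrees with that of $\hat L(\mathcal S)$ within such a factor, after the change of variable $O^{\mathsf T}+o_P(1)$. The Courant–Fischer theorem completes the proof. □

### A·6. *Proof of Proposition 1*

(i) Let $B$ be uniform and let $B'$ be a draw from its posterior given $D_n$. Reporting $\operatorname{span}(B')$ is a rotation equivariant method, and $(D_n,B')$ has the same law as $(D_n,B)$. Let $\theta$ be the largest angle between the two spans. For each value of $B$, the constant method that reports $\operatorname{span}(B)$ has $\theta_d=0$. The average errors of a diagnostic for these two methods sum to at least

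$$E|\hat\theta_d(D_n,B)|+E|\hat\theta_d(D_n,B')-\theta|=E|\hat\theta_d(D_n,B')|+E|\hat\theta_d(D_n,B')-\theta|\ge E\theta.$$

For $\epsilon<1/2$ and large $p$, a uniform unit vector lies within $\epsilon$ of a given $d$-dimensional subspace with probability at most $(2\epsilon)^{p-d}$. The mutual information between $B$ and $B'$ is at most $nI_0$, so Fano's inequality gives

$$\operatorname{pr}(\theta\le\epsilon)\le\frac{nI_0+\log2}{(p-d)\log\{1/(2\epsilon)\}}.$$

For small $\epsilon$ this is below $1/2$ for all $n\le\alpha_1p$, so $E\theta$ is bounded away from zero.

(ii) Let $d=4$, let $\nu$ be uniform on $\{-1,1\}$, and put $q(y,z)=1+(y/2)\prod_{j=1}^4\sin z_j$. Fix the first column of $B$ and draw the other three uniformly from its orthogonal complement. Let $R$ be the $3\times3$ matrix of inner products between two independent such draws.

The function $\sin z_2\sin z_3\sin z_4$ is bounded by one and has no Hermite components of degree below three. The likelihood ratio of the mixture against independence of $Y$ and $X$ therefore has second moment at most $E\exp(n\|R\|_{\rm op}^3)$. The entries of $p^{1/2}R$ are uniformly sub-Gaussian and $\|R\|_{\rm op}\le1$, so this tends to one, uniformly in $n\le\alpha_1p$, when $\alpha_1$ is small.

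Let $v=p^{-1/2}(1,\ldots,1)^{\mathsf T}$. The mixtures with first column $v$ and with first column orthogonal to $v$ are then within $o(1)$ of each other in total variation. The constant method $\mathcal S=\operatorname{span}(v)$ is permutation equivariant. It has $\theta_1=0$ under the first mixture and $\theta_1\to\pi/2$ under the second, so no diagnostic is consistent under both.

(iii) Let $B$ be uniform. Obtain $B^*$ by turning its first column through the angle $rn^{-1/2}$ towards a uniform unit vector orthogonal to $B$. Then $B^*$ is also uniform. Along this path the density is absolutely continuous and the Fisher information is the constant $J_{11}$, so the model is locally asymptotically normal (Hájek, 1972). The joint laws of $(B,B^*,D_n)$ with data generated from $B$ and from $B^*$ are therefore mutually contiguous.

A diagnostic with the stated property is ratio consistent for the angle to $B^*$ under the second law, and hence under the first. Under the first it is also ratio consistent for the angle $\theta_d$ to $B$. The triangle inequality for the largest angle then gives $r\le\{2+o_P(1)\}n^{1/2}\theta_d$. As $r$ is arbitrary, this contradicts $\theta_d=O_P(n^{-1/2})$. □
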